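# The Price of Byzantine Devices for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Byzantine-resilient federated learning describe the worst distribution in a class, so they do not tell us what a given heavy-tailed data source costs. We determine this cost, up to constant factors, for every distribution with a finite mean, every local sample size, and every Byzantine fraction bounded away from one half. It equals an explicit functional of the tail. One estimator attains it without knowing any scale, moment or tail index. Each device adds up the arcsines of its truncated samples, and the server averages the sines of these sums. The guarantee holds uniformly over any function class, at an extra cost of the order of the attack-free error of the sample mean. It therefore applies to every norm and every dimension. No rule that sees only local averages has the same guarantee. We apply the estimator to gradient descent with short messages and prove a lower bound for each individual learning problem.

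## 1 Introduction

In federated learning at the edge, a server trains a model from $m$ devices that hold $n$ samples each. A fraction $\alpha$ of the devices may be Byzantine, messages must be short, and the data often have heavy tails.

Two benchmarks are known for the error that the Byzantine devices cause in a mean. It is of order $\alpha/\sqrt n$ for Gaussian data [2], and of order $\sqrt{\alpha/n}$ for the worst distribution of unit variance [3]. Tao et al. [1] asked whether heavy tails, resilience, short messages and optimal rates can be had together. They proposed to truncate samples on each device before aggregating, and aimed at the Gaussian benchmark. The two benchmarks are far apart, however, and neither applies to stable noise of infinite variance. This leads to our question:

*For a given data distribution, how much accuracy must be lost to Byzantine devices, and can one algorithm attain this limit without knowing the distribution?*

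We give a formula for the limit and an algorithm that attains it.

### 1.1 Main Contributions

For a failure probability $\zeta$, put
$$\beta=\frac{\log(1/\zeta)}{m},\qquad a=\alpha+\beta,\qquad b=\alpha+\sqrt\beta .$$
For an integrable real function $f$ of one sample, with $X=f-\mathbb Ef$, define
$$\omega(f)=\min_{\tau\ge0}\left\{\mathbb E(|X|-\tau)_+ + b\sqrt{\frac{\mathbb E\min(X^2,\tau^2)}{n}}+\frac{a\tau}{n}\right\}.\tag{1}$$

In the first part, we show that $\omega(f)$ is the optimal error for each distribution separately.

- One estimator has error $O(\omega(f))$ for every distribution. Over a class of functions, it also pays the uniform error of the attack-free sample mean, while each function keeps its own $\omega(f)$ (Theorem 1).
- Every distribution has a neighbor, with density ratio in $[1/2,3/2]$, such that no protocol has error below $\omega(f)/32$ on both (Theorem 2).
- Consequently, the Gaussian benchmark is attainable exactly when a Lindeberg-type tail condition holds (Corollary 1).
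- Rules that see only local averages lose an unbounded factor (Theorem 3).

In the second part, we consider smooth strongly convex learning. We obtain excess risk bounds whose Byzantine term has no dimension factor and is optimal for each problem up to the condition number (Theorems 4 and 5). A device sends at most $\lceil\alpha^{-\gamma}\rceil$ vectors per round, for any fixed $\gamma\in(0,1]$.

The results have two limits. In high dimension we do not claim that the attack-free term is optimal for each distribution. Also, the dimension-free Euclidean aggregator is not computationally efficient, and statistical query lower bounds [16] suggest that this is inherent. We give an efficient coordinate-wise version that can lose a factor $\sqrt d$ in gradient error.

### 1.2 Technical Challenges

To hold the attackers to $\alpha/\sqrt n$, each report must be limited at the scale $1/\sqrt n$. Limiting a local average at that scale biases it when the data are skewed. A wider limit reduces the bias but gives the attackers more room.

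We avoid this conflict with a bounded statistic that skewness does not bias. For i.i.d. variables $X_j\in[-1,1]$,
$$\mathbb E\exp\Big(\mathrm i\sum_{j=1}^n\arcsin X_j\Big)=\Big(\mathbb E\sqrt{1-X_1^2}+\mathrm i\,\mathbb EX_1\Big)^n.\tag{2}$$
If $\mathbb EX_1=0$, the sine of the sum has expectation exactly zero, whatever the higher moments are. The soft truncation in [1] is $x-x^3/6$ near the origin. Ours is $\arcsin x=x+x^3/6+\cdots$.

Two further difficulties remain. The right truncation level depends on a tail that cannot be observed, so we use the coarsest scale at which the statistic is significant. Uniformity must be paid for with $mn$ samples rather than $m$ reports, so we apply the contraction principle first across devices and then across samples.

### 1.3 Related Work

Yin et al. [2] analyzed the median under bounded skewness and the trimmed mean under sub-exponential tails. Zhu et al. [3] treated bounded covariance in high dimension. Ng, Berrett and Yu [4] obtained worst-case rates for a univariate mean under batch contamination and privacy, for all moment orders above one. Qiao and Valiant [5] attained $\alpha/\sqrt n$ for discrete distributions. Jain and Orlitsky [6] handled VC classes with an extra factor $\sqrt{\log(1/\alpha)}$. All these rates concern the worst member of a class.

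The squared error $\widetilde O(d^2[\alpha^2/n+1/(mn)])$ stated in [1] cannot hold under a second moment bound alone. This follows from the lower bound in [3], and also from Theorem 2 below. Lemma 3 of [1] applies a pooled-sample bound to estimators truncated for $n$ samples, but their bias does not decrease under averaging.

Our notion of optimality comes from Dang, Lee, Song and Valiant [7], who treated one dimension without corruption. Robust estimators for norms and function classes appear in [8, 10, 11], and we use their empirical process approach. Direction-dependent accuracy was studied in [9] under moment equivalence. On moment classes, our gain over applying a trimmed mean to local averages is logarithmic in $1/\alpha$. Our main additions are the formula for each distribution, its lower bound, and its attainment without a logarithmic loss.

Identity (2) is related to Catoni's exponential method [12] and to the complex products in McLeish's central limit theorem [14]. Bahmani [13] estimated means robustly through the empirical characteristic function, without batches or the arcsine correction. Our choice of scale is in the spirit of Lepski [15].

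### 1.4 Road Map

Section 2 gives the model and tools. Section 3 presents the estimator and the lower bounds. Section 4 treats learning with short messages. Section 5 concludes.

## 2 Problem Setup and Preliminaries

### 2.1 Edge Federated Learning Problem

Device $i\in[m]$ holds samples $z_{i1},\dots,z_{in}$. All $N=mn$ samples are i.i.d. from $P$. We write $Pf$ for the expectation of $f$ and $P_Nf$ for its average over the uncorrupted samples. In learning, the goal is to minimize $R_P(w)=P\ell(w,\cdot)$ over $w\in\mathbb R^d$.

In each round, at most $\alpha m$ devices send arbitrary messages. As in [1], the adversary sees everything and may change this set between rounds, but cannot alter the stored data.

Throughout, we fix $\eta>0$ and assume
$$0\le\alpha\le\tfrac12-\eta,\qquad \zeta\le\tfrac18,\qquad \beta\le\eta^2/2 .$$
Thus $1/m\le\beta\le a\le b\le1$. The algorithms know $\alpha$ and $\zeta$. The letters $C,c$ denote positive constants that depend at most on $\eta$. Suprema of empirical processes are assumed measurable.

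### 2.2 Preliminaries

Write $[x]_\tau=\max(-\tau,\min(x,\tau))$.

**Definition 1 (Envelope).** An envelope for a class $\mathcal F$ of integrable functions is a map $s:\mathcal F\to(0,\infty)$ such that
$$s(f)\ge\omega(f)\ \text{ for all }f,\qquad \mathbb E\sup_{f\in\mathcal F}\frac{|P_Nf-Pf|}{s(f)}\le1 .$$

One choice is $s(f)=\omega(f)+\mathbb E\sup_{g\in\mathcal F}|P_Ng-Pg|$. Envelopes are used only in the analysis.

**Lemma 1.** We have
$$\omega(f)=\inf_Y\Big\{\mathbb E|f-Pf-Y|+\frac{b}{\sqrt n}\|Y\|_2+\frac an\|Y\|_\infty\Big\}.$$
In particular, $\omega$ is a seminorm. Moreover, $\mathbb E|P_Nf-Pf|\le2\omega(f)$.

*Proof.* Let $X=f-Pf$. The choice $Y=[X]_\tau$ gives the expression in (1).

Conversely, given $Y$, take the largest $\tau\le\|Y\|_\infty$ with $\|[X]_\tau\|_2\le\|Y\|_2$. It suffices to show that $\mathbb E(|X|-\tau)_+\le\mathbb E|X-Y|$. If $\tau=\|Y\|_\infty$, this holds pointwise. Otherwise $\tau>0$ and the two $L_2$ norms are equal. The inequality then follows because $[x]_\tau$ minimizes $y\mapsto|x-y|+y^2/(2\tau)$.

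Finally, splitting $X$ at the optimal $\tau$ gives
$$\mathbb E|P_NX|\le2\,\mathbb E(|X|-\tau)_++\|[X]_\tau\|_2/\sqrt N,$$
and $b\ge1/\sqrt m$. ∎

**Example.** Let $m\to\infty$, so that $a=b=\alpha$. Formula (1) gives the following orders, with constants depending on $p$.

| Distribution of $f$ | Order of $\omega(f)$ |
|---|---|
| Standard Gaussian, $n\ge\log(1/\alpha)$ | $\alpha/\sqrt n$ |
| Pareto with index $p>2$ | $\alpha/\sqrt n+(\alpha/n)^{1-1/p}$ |
| Stable with index $p\in(1,2)$ | $(\alpha/n)^{1-1/p}$ |
| Bernoulli with mean $q\le1/2$ | $\min\{q,\ \alpha\sqrt{q/n}+\alpha/n\}$ |

We use four standard facts [17, 18]. Here $P_k$ is an average over $k$ i.i.d. variables, and suprema run over a class of functions $g$.

**(F1) Symmetrization and contraction.** If $\chi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then
$$\mathbb E\sup|(P_k-P)\chi(g)|\le8\,\mathbb E\sup|(P_k-P)g|+4\sup|Pg|/\sqrt k .$$

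**(F2) Talagrand's inequality.** Suppose that $|g|\le1$ and $\operatorname{Var}g\le v$. Then $Z=\sup|(P_k-P)g|$ satisfies $Z\le2\mathbb EZ+C(\sqrt{vx}+x)$ with probability at least $1-e^{-kx}$, where $C$ is absolute.

**(F3) Bennett's inequality.** Let $U$ be a sum of independent centered variables bounded by $H$ in absolute value, with $\operatorname{Var}U\le vH^2$. Then $\Pr(|U|\ge xH)\le2(ev/x)^x$.

**(F4) Bretagnolle–Huber inequality.** The two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$.

## 3 Byzantine-Resilient Estimation for Every Distribution

### 3.1 Algorithm Design

Let $\phi(x)=\arcsin([x]_{1/2})$, which is $(2/\sqrt3)$-Lipschitz. For a function $h$, define the phase of device $i$ and the server's statistic by
$$\Theta_i(h)=\sum_{j=1}^n\phi(h(z_{ij})),\qquad S(h)=\frac1m\sum_{i=1}^m\sin\Theta_i(h).$$
A Byzantine device may replace its summand by any number in $[-1,1]$. In this section the devices simply upload their $n$ values of $f$. Section 4 shortens these messages.

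The absolute constants $K$ and $a_0$ are fixed in Lemma 2, and $A=Ka$.

> **Algorithm 1: Circular Mean Estimator**
>
> If $a>a_0$, let $M^\circ(f)=M(f)$ be a median of the reported local averages. Otherwise:
>
> 1. Find the smallest $\hat t\in\{2^j:j\in\mathbb Z\}$ with $|S(\hat tf)|\ge A$.
> 2. Set $M^\circ(f)=[S(\hat tf)]_{4A}/(n\hat t)$. If there is no such $\hat t$, set $M^\circ(f)=0$.
> 3. Set $M(f)=\sup\{\theta:M^\circ(f-\theta)>0\}$.

The estimate $M^\circ$ has a small relative error, which suffices for gradient descent. Step 3 removes this relative error.

### 3.2 Theoretical Results

**Theorem 1.** Let $s$ be an envelope for a class $\mathcal F$. With probability at least $1-\zeta$, for all $f\in\mathcal F$ and all attacks,
$$|M(f)-Pf|\le Cs(f),\qquad |M^\circ(f)-Pf|\le\max\{|Pf|/7,\ Cs(f)\}.$$
In particular, a single function is estimated with error at most $C\omega(f)$.

The next theorem shows that this cannot be improved, even by a protocol designed for $P$.

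**Theorem 2.** For every $P$ and every integrable $f$ with $\omega_P(f)>0$, there is a distribution $Q$ such that
$$\tfrac12\le\frac{dQ}{dP}\le\tfrac32,\qquad P\Big|\frac{dQ}{dP}-1\Big|\le\frac b{\sqrt n},\qquad Qf-Pf=\frac{\omega_P(f)}{16},\qquad \omega_Q(f)\le2\omega_P(f).$$
Under a suitable attack, no protocol distinguishes $P$ from $Q$ with both error probabilities at most $\zeta$. Hence, under $P$ or under $Q$, any estimator has error at least $\omega_P(f)/32$ with probability greater than $\zeta$.

**Corollary 1.**

**(a) Any norm.** Let $X=X(z)\in\mathbb R^d$ be integrable, and let $B^*$ be the dual unit ball of a norm $\|\cdot\|$. Let $\hat\mu$ minimize $\sup_{u\in B^*}|\langle u,\hat\mu\rangle-M(\langle u,X\rangle)|$. With probability at least $1-\zeta$,
$$\|\hat\mu-PX\|\le C\Big(\mathbb E\|P_NX-PX\|+\sup_{u\in B^*}\omega(\langle u,X\rangle)\Big).$$
The last term is necessary for every $P$, in the sense of Theorem 2.

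**(b) Any loss.** Suppose that $\hat w$ minimizes $M(\ell(w,\cdot))$ over a set $\mathcal W$. With probability at least $1-\zeta$,
$$R_P(\hat w)-\inf_{\mathcal W}R_P\le C\Big(\mathbb E\sup_{w\in\mathcal W}|(P_N-P)\ell(w,\cdot)|+\sup_{w\in\mathcal W}\omega(\ell(w,\cdot))\Big).$$

**(c) Moment classes.** For $p>1$, the supremum of $\omega(f)$ subject to $P|f-Pf|^p\le\sigma^p$ is within absolute constants of $\sigma[(a/n)^{1-1/p}+b/\sqrt n]$.

**(d) The Gaussian benchmark.** Let $\operatorname{Var}f\le\sigma^2$ and $J\ge1$. If $\omega(f)\le J\sigma b/\sqrt n$, then
$$\mathbb E\big(|f-Pf|-J\sigma\sqrt n\,b/a\big)_+\le J\sigma b/\sqrt n.\tag{3}$$
Conversely, (3) implies $\omega(f)\le(2J+1)\sigma b/\sqrt n$.

Condition (3) holds with $J=1$ whenever
$$\mathbb E\big[(f-Pf)^2\,\mathbf 1\{|f-Pf|>\sigma\sqrt n\}\big]\le\alpha\sigma^2.\tag{4}$$
Thus, for each fixed distribution of finite variance and each $\alpha>0$, the rate sought in [1] is attained once $n$ is large enough. It is not attainable uniformly over such distributions.

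The last result of this section shows that a device must send something other than its local average.

**Theorem 3.** Let $P=\mathcal N(0,1)$, $n\ge2$, and $0<\alpha\le(3n)^{-3k}$ for an integer $k\ge1$. There is a $Q$ with $\frac12\le dQ/dP\le\frac32$ for which the following holds. Any estimator of the mean that sees only local averages has error at least $\frac{\alpha}{40}\sqrt{k/n}$ with probability greater than $\zeta$, under $P$ or under $Q$ with a suitable attack.

If $n\ge\log(1/\alpha)$ and $\beta\le\alpha^2$, then taking $\tau=1+2\sqrt n$ shows that $\omega=O(\alpha/\sqrt n)$ under both laws. For $n=\lceil\log(1/\alpha)\rceil$, local averages therefore lose a factor of order at least $\sqrt{\log(1/\alpha)/\log\log(1/\alpha)}$.

### 3.3 Analysis of Algorithm 1

The main step is to show that $S$ responds almost linearly to a small shift, uniformly over a class.

**Lemma 2.** There are absolute constants $K\ge1$ and $c_0,a_0\in(0,1)$ with the following property. Let $a\le a_0$, and let $\mathcal H$ be a class of centered functions that satisfy
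$$nP(|h|-\tfrac14)_+\le a,\qquad nP\min(h^2,1)\le\min\{c_0,a^2/\beta\},\qquad n\,\mathbb E\sup_{\mathcal H}|P_Nh|\le a.\tag{5}$$
Then, with probability at least $1-\zeta$, for all attacks,
$$|S(h+u/n)-u|\le A/8\qquad\text{for all }h\in\mathcal H,\ |u|\le4A.$$
This remains true if each honest summand is changed by at most $a$.

#### 3.3.1 Proof of Lemma 2

All constants in this proof are absolute and independent of $K$. We take $a_0$ small enough that $4A\le1/4$. Write $\varphi=\phi(h+u/n)$ and $\Theta_i=\Theta_i(h+u/n)$. Since $|\varphi-\phi(u/n)|\le\frac2{\sqrt3}\min(|h|,1)$, we have
$$n\operatorname{Var}(e^{\mathrm i\varphi})\le n\operatorname{Var}\varphi\le2\min\{c_0,a^2/\beta\}.\tag{6}$$

*Expectation.* Let $\xi=Pe^{\mathrm i\varphi}$. Its real part is positive, and its imaginary part is $\nu=P[h+u/n]_{1/2}$. As $|u/n|\le1/4$, the first condition in (5) gives $|n\nu-u|\le a$. In particular, $|n\nu|\le5A$.

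By (6), $|\xi|^2=1-\operatorname{Var}(e^{\mathrm i\varphi})\ge1-2c_0/n$. Hence $1\ge|\xi|\ge|\xi|^n\ge1-2c_0$. Independence within a device gives
$$\mathbb E\sin\Theta_i=\operatorname{Im}\xi^n=|\xi|^n\sin\!\big(n\arcsin(\nu/|\xi|)\big)=n\nu\,\big(1+O(c_0+A^2)\big).$$
Therefore
$$|\mathbb E\sin\Theta_i-u|\le a+CA(c_0+A^2).\tag{7}$$

*Fluctuation.* On the uncorrupted data, let
$$Z=\sup_{h,u}\Big|\frac1m\sum_i(\sin\Theta_i-\mathbb E\sin\Theta_i)\Big|,$$
and put $\widetilde\Theta_i=\Theta_i-\mathbb E\Theta_i$. By the addition formula, $\sin\Theta_i$ is a combination of $\sin\widetilde\Theta_i$ and $\cos\widetilde\Theta_i$. Its coefficients are deterministic, independent of $i$, and in $[-1,1]$. Applying (F1) across devices, once with sine and once with cosine, gives
$$\mathbb EZ\le16\,\mathbb E\sup_{h,u}\Big|\frac1m\sum_i\widetilde\Theta_i\Big|=16n\,\mathbb E\sup_{h,u}|(P_N-P)\phi(h+u/n)|.$$
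Now apply (F1) across the $N$ samples. The third condition in (5) yields $\mathbb EZ\le C(a+A/\sqrt N)$.

By (6), $\operatorname{Var}(\sin\Theta_i)\le\operatorname{Var}\Theta_i\le2a^2/\beta$. Thus (F2), with $k=m$ and $x=\beta$, gives
$$Z\le C(a+A/\sqrt N)\tag{8}$$
with probability at least $1-\zeta$. This event depends only on the uncorrupted data.

*Attack.* Byzantine devices change $S$ by at most $2\alpha$. The permitted perturbations change it by at most $a$. Since $1/N\le a_0$, (7) and (8) bound the total error by
$$CA\big(K^{-1}+c_0+K^2a_0^2+\sqrt{a_0}\big).$$
Choose $K$ large, $c_0$ small, and then $a_0$ small, so that this is at most $A/8$. ∎

#### 3.3.2 Proof of Theorem 1

**The case $a\le a_0$.** Put $c_1=c_0/4$ and
$$t^*(f)=\frac{c_1a}{n\,s(f)},\qquad\mathcal H=\{t(f-Pf):f\in\mathcal F,\ 0<t\le t^*(f)\}.$$
We check (5). Its third condition follows from Definition 1.

Let $X=f-Pf$ and $h=tX$, and let $\tau$ attain (1). Each term in (1) is at most $s(f)$, so $t\tau\le c_1\le1/4$. Hence
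$$nP(|h|-\tfrac14)_+\le nt\,P(|X|-\tau)_+\le c_1a .$$
Also, $\min(h^2,1)\le2t^2[X]_\tau^2+2t(|X|-\tau)_+$. It follows that
$$nP\min(h^2,1)\le2c_1^2a^2/b^2+2c_1a .$$
The right side is at most $c_0$ because $a\le b\le1$. It is at most $a^2/\beta$ because $\beta\le\min(a,b^2)$.

Work on the event of Lemma 2. Fix $f$ and write $\mu=Pf$. Let $t_0$ be the largest power of two that does not exceed $\min\{t^*,4A/(n|\mu|)\}$. Since $tf=tX+(nt\mu)/n$,
$$|S(tf)-nt\mu|\le A/8\qquad\text{for all }t\le t_0 .$$
There are two possibilities.

1. Suppose that $\hat t\le t_0$. Then $7A/8\le n\hat t|\mu|\le4A$. Clipping at $4A$ cannot increase the distance to $n\hat t\mu$. Hence
$$|M^\circ(f)-\mu|\le\frac{A}{8n\hat t}\le\frac{|\mu|}{7}.$$
2. Suppose that $\hat t\ge2t_0$, or that $\hat t$ does not exist. Then $|S(t_0f)|<A$, so $nt_0|\mu|<9A/8$. The maximality of $t_0$ forces $2t_0>t^*$. Both $|\mu|$ and $|M^\circ(f)|$ are therefore at most $4A/(nt^*)=C_1s(f)$, where $C_1=4K/c_1$.

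This proves the bound for $M^\circ$.

Replacing $f$ by $f-\theta$ leaves $X$ unchanged, so the same alternatives hold for every $\theta$ on the same event. If $|\mu-\theta|>C_1s(f)$, only the first is possible. Then $M^\circ(f-\theta)$ has the sign of $\mu-\theta$. Therefore $|M(f)-\mu|\le C_1s(f)$.

**The case $a>a_0$.** Let $\bar X_i$ be the uncorrupted local average of $f-Pf$. Splitting at the optimal $\tau$ gives $\mathbb E|\bar X_i|\le(2+1/a_0)s(f)$.

Fix $\Lambda>0$. By (F1) and the bounded differences inequality, with probability at least $1-\zeta$,
$$\sup_f\frac1m\sum_i\min\Big\{\frac{|\bar X_i|}{\Lambda s(f)},1\Big\}\le\frac{10+1/a_0}{\Lambda}+\sqrt{\beta/2}.$$
For $\Lambda$ a large multiple of $1/\eta$, the right side is less than $\eta$. Fewer than $(\eta+\alpha)m\le m/2$ reports then lie at distance $\Lambda s(f)$ or more from $Pf$. So the median is within that distance.

For a single function, Lemma 1 allows the choice $s=2\omega$. ∎

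#### 3.3.3 Proof of Theorem 2

Let $X=f-Pf$ and $\omega=\omega_P(f)$. We construct two functions bounded by one in absolute value.

*A tail perturbation.* Choose $\tau_1\ge0$ and a function $\pi\in[0,1]$ with $P\pi=a/n$, equal to one on $\{|X|>\tau_1\}$ and to zero on $\{|X|<\tau_1\}$. Put $g_1=\pi\operatorname{sign}X$. Then $P|g_1|\le a/n$ and
$$P(g_1X)=P(|X|-\tau_1)_++a\tau_1/n.$$

*A bulk perturbation.* Let $v(\tau)=P\min(X^2/\tau^2,1)$, with $v(0)=P(X\ne0)$. This function is continuous and nonincreasing. Let $\tau$ be the smallest point of $[0,\tau_1]$ with $nv(\tau)\le b^2$. If there is none, let $\tau=\tau_1$. Put
$$g_2=\min\{1,\ b/\sqrt{nv(\tau)}\}\,[X/\tau]_1,$$
where $[X/0]_1$ means $\operatorname{sign}X$. Then $Pg_2^2\le b^2/n$. Note also that
$$P\big([X/\tau]_1X\big)=\tau v(\tau)+P(|X|-\tau)_+.$$

We claim that $\omega\le P(g_1X)+P(g_2X)$. Evaluate (1) at $\tau$, where its middle term is $b\tau\sqrt{v(\tau)/n}$.

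- If $nv(\tau)>b^2$, then $\tau=\tau_1$. The first and third terms sum to $P(g_1X)$, and the middle term is at most $P(g_2X)$.
- Otherwise, $\tau=0$ or $nv(\tau)=b^2$. The first two terms sum to $P(g_2X)$, and the third is at most $P(g_1X)$.

It follows that one of the four functions
$$\frac\alpha a\,g_1,\qquad\frac\alpha b\,g_2,\qquad\frac\beta a\,g_1,\qquad\frac{\sqrt\beta}b\,g_2$$
has inner product at least $\omega/4$ with $X$. Scale it down to get equality, and call it $g$. Define
$$dQ/dP=1+(g-Pg)/4 .$$
The first three properties of $Q$ are immediate. For the fourth, use in Lemma 1 the function $Y$ that is optimal under $P$. This gives $\omega_Q(f)\le(\frac32+\frac1{16})\omega$.

It remains to prove indistinguishability. We have $\mathrm{KL}(Q\|P)\le Pg^2/16$.

For the last two choices of $g$, $Pg^2\le\beta/n$. Hence $\mathrm{KL}(Q^N\|P^N)\le\log(1/\zeta)/16$. By (F4), the errors of any test sum to at least $\zeta^{1/16}/2>2\zeta$, even without an attack.

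For the first two choices, $\mathrm{TV}(P^n,Q^n)\le\alpha/4$. This follows from subadditivity for the first choice and from Pinsker's inequality for the second.

Under $Q$, couple each local dataset optimally with a dataset from $P^n$, independently across devices. By Markov's inequality, at most $\alpha m$ pairs differ with probability at least $3/4$. In that event, the adversary makes those devices run the protocol on the coupled datasets. The resulting transcript is within total variation $1/4$ of an attack-free transcript under $P$. The errors of any test therefore sum to at least $3/4>2\zeta$. ∎

#### 3.3.4 Proof of Corollary 1

Parts (a) and (b) follow from Theorem 1, the envelope given after Definition 1, and the triangle inequality. For necessity in (a), apply Theorem 2 to a maximizing direction $u$.

For the upper bound in (c), take $\tau=\sigma(n/a)^{1/p}$. The first and third terms of (1) are at most $\sigma(a/n)^{1-1/p}$. If $p\ge2$, the middle term is at most $\sigma b/\sqrt n$. If $p<2$, then $\mathbb E\min(X^2,\tau^2)\le\tau^2a/n$ and $b\le2\sqrt a$, so the middle term is at most $2a\tau/n$.

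For the lower bound in (c), consider two variables. The first is uniform on $\pm\sigma$. The second equals $\pm\sigma(n/a)^{1/p}$ with probability $a/(2n)$ each and is zero otherwise.

In (d), the optimal $\tau$ is at most $n\omega(f)/a$, which gives (3). For the converse, take $\tau=J\sigma\sqrt n\,b/a$ in (1). ∎

#### 3.3.5 Proof of Theorem 3

Let $X\sim P$, and let $H_j$ be the orthonormal Hermite polynomials. Define
$$p=\tfrac12(H_k+H_{k-1})^2-1=\sum_{j=1}^{2k}p_jH_j .$$
Then $\|p\|_1\le2$. The three-term recurrence gives $p_1=\sqrt k$. Gaussian hypercontractivity [19] states that $\|q\|_4\le3^{k/2}\|q\|_2$ for polynomials $q$ of degree at most $k$. It gives $\|p\|_2\le3^k$. Put
$$g_0=\frac\alpha{8n}\sum_jp_jn^{j/2}H_j,\qquad g=[g_0]_{1/4}-P[g_0]_{1/4},\qquad \frac{dQ}{dP}=1+g .$$
The assumption on $\alpha$ gives $\delta:=\|g_0\|_2\le\alpha^{2/3}/(8n)$. Also $\|g\|_2\le\delta$. Since $(|x|-\frac14)_+\le x^2$, we have $\|g-g_0\|_1\le2\delta^2$.

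*The means differ.* We have $P(Xg_0)=\frac\alpha8\sqrt{k/n}$. By Hölder's inequality, clipping changes this by at most
$$\|X\|_4\,\|g_0\|_2\,P(|g_0|>\tfrac14)^{1/4}\le3\delta^{3/2}\le\frac{\alpha}{15\sqrt n}.$$
So the mean of $Q$ is at least $\frac\alpha{20}\sqrt{k/n}$.

*The local averages are close in law.* Write
$$\prod_{j=1}^n(1+g(X_j))=1+\sum_{j=1}^ng(X_j)+W .$$
Orthogonality gives $\|W\|_2^2=(1+\|g\|_2^2)^n-1-n\|g\|_2^2\le(n\delta^2)^2$.

Let $V=n^{-1/2}\sum_jX_j$. Since $\mathbb E[H_j(X_1)\mid V]=n^{-j/2}H_j(V)$, we have $\mathbb E[\sum_jg_0(X_j)\mid V]=\frac\alpha8p(V)$. The total variation distance between the two laws of $V$ is therefore at most
$$\tfrac12\big(\alpha/4+3n\delta^2\big)\le\alpha/4 .$$
The coupling attack from Theorem 2, applied to local averages, completes the proof. ∎

## 4 Byzantine-Resilient Gradient Descent with Short Messages

### 4.1 Algorithm Design

We give two ways to shorten the messages. The first keeps the dimension-free guarantee. The second is computationally efficient. In this section, norms on $\mathbb R^d$ are Euclidean.

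**Assumption 1.** Each $\ell(\cdot,z)$ has an $L$-Lipschitz gradient. The losses and gradients are integrable. The risk $R_P$ is $\lambda$-strongly convex, with minimizer $w^*$.

> **Algorithm 2: Circular Mean Gradient Descent**
>
> In round $t$, the server broadcasts $w_t$, obtains $g(w_t)$ by one of the following options, and sets $w_{t+1}=w_t-g(w_t)/L$.
>
> **Option I**, with parameter $\gamma\in(0,1]$. Let $B=\min\{n,\lceil b^{-\gamma}\rceil\}$. Each device sends the average gradients of $B$ fixed disjoint blocks of $\lfloor n/B\rfloor$ samples. The server applies the estimator of Corollary 1(a), treating each block average as one sample.
>
> **Option II**, with range $G$ and resolution $0<\varepsilon\le G$. Replace $\zeta$ by $\zeta/d$ throughout. For each coordinate $f=\nabla_k\ell(w_t,\cdot)$ and each power of two $t'\in[c_1a/(2nG),\,c_1a/(n\varepsilon)]$, device $i$ sends $\sin\Theta_i(t'f)$ to accuracy $a$. The server computes $M^\circ(f)$ from these scales and clips it to $[-G,G]$. If $a>a_0$, devices instead send their local averages, clipped to $[-G,G]$, to accuracy $\varepsilon$, and the server takes the median.

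Here $c_1$ is the constant from Section 3.3.2. Option II uses $O(\log(2G/\varepsilon)\log(2/a))$ bits per coordinate per device in each round.

### 4.2 Theoretical Results

Let $X=\nabla\ell(w^*,z)$, and define
$$\Omega=\sup_{\|u\|=1}\omega(\langle u,X\rangle),\qquad \Gamma_t=R_P(w_t)-R_P(w^*).$$
For the two options, set

| Option | $\mathcal E$ | $L'$ |
|---|---|---|
| I | $(\Omega+\mathbb E\lVert P_NX\rVert)/\gamma$ | $L/\gamma$ |
| II | $(\sum_k\omega(X_k)^2)^{1/2}+\sqrt d\,\varepsilon$ | $\sqrt d\,L$ |

We assume that $X$ is not almost surely zero.

**Theorem 4.** Suppose that Assumption 1 holds. Let $D\ge C(\sqrt{\Gamma_0/\lambda}+\mathcal E/\lambda)$, and suppose that
$$\rho:=\frac b{\sqrt n}+\sqrt{\frac{d\log(2ND\lambda/\mathcal E)}N}\le\frac{c\lambda}{L'}.\tag{9}$$
For Option II, suppose also that $G\ge LD$. Then, with probability at least $1-\zeta$, for all attacks and all $T$,
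$$\Gamma_T\le\Big(1-\frac\lambda{2L}\Big)^T\Gamma_0+\frac{C\mathcal E^2}\lambda .$$

For example, suppose that $X$ has covariance $\Sigma\preceq\sigma^2I$ and that (4) holds in every direction. For fixed $\gamma$, Option I then reaches excess risk
$$O\left(\frac1\lambda\Big[\frac{\sigma^2\alpha^2}n+\frac{\operatorname{tr}\Sigma+\sigma^2\log(1/\zeta)}{mn}\Big]\right).$$
This is the dependence on $(\alpha,n,m)$ sought in [1], with no dimension factor in the Byzantine term. Theorem 4 also applies when the variance is infinite.

**Theorem 5.** Suppose that Assumption 1 holds and $Lb/\sqrt n\le\lambda$. There is a $Q$ with $\frac12\le dQ/dP\le\frac32$ for which the following holds. Every protocol, with any amount of communication, has excess risk at least $\Omega^2/(4608L)$ with probability greater than $\zeta$, under $P$ or under $Q$ with a suitable attack.

### 4.3 Analysis of Algorithm 2

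We first show that both kinds of short message preserve Theorem 1.

**Lemma 3.** Let $s$ be an envelope for $\mathcal F$.

1. With the block averages of Option I, Theorem 1 holds with $Cs/\gamma$ in place of $s$.
2. With the messages of Option II, the error is at most $\max\{|Pf|/7,\ C(s(f)+\varepsilon)\}$ for all $f$ with $|Pf|\le G$. The failure probability is as in Theorem 1.

#### 4.3.1 Proof of Lemma 3

*Part 1.* There is nothing to prove if $B=n$. Otherwise $b^{-\gamma}\le B\le2/a$, and $n'=\lfloor n/B\rfloor\ge n/(2B)$.

The blocks use at least $N/2$ samples. By Jensen's inequality, the expected supremum in Definition 1 grows by at most a factor of two. It remains to bound $\omega$ for a block average, with local sample size $B$.

Write $\omega=\omega(f)$. Truncating at the optimal $\tau$ and centering gives a decomposition $f-Pf=Y+W$ with $PY=0$ and
$$P|W|\le2\omega,\qquad |Y|\le H:=2n\omega/a,\qquad\operatorname{Var}Y\le n\omega^2/b^2 .$$
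Let $U$ be the sum of $Y$ over one block. Since $a\le b$,
$$\operatorname{Var}U\le\frac{n^2\omega^2}{Bb^2}=\frac{H^2}{4B}\Big(\frac ab\Big)^2\le\frac{H^2a^\gamma}4 .$$
By (F3), $\Pr(|U|\ge xH)\le2a^2(e/4)^x$ for $x\ge2/\gamma$. Integrating gives $\mathbb E(|U|-2H/\gamma)_+\le6a^2H$.

Now apply Lemma 1 to the block average, with $[U]_{2H/\gamma}/n'$ as the bounded part. Its three terms are at most
$$2\omega+\frac{6a^2H}{n'}\le50\omega,\qquad\frac b{\sqrt B}\cdot\frac{\sqrt{\operatorname{Var}U}}{n'}\le2\omega,\qquad\frac aB\cdot\frac{2H}{\gamma n'}\le\frac{8\omega}\gamma .$$

*Part 2.* Replace $s$ by $\max(s,\varepsilon)$, which is still an envelope. If $s(f)>G$, the final clipping gives error at most $2s(f)$.

Otherwise, the scale $t_0$ from the proof of Theorem 1 lies in the transmitted window. That proof applies to any set of dyadic scales containing $t_0$, and Lemma 2 allows the rounding. In the median case, clipping does not move any report away from $Pf$, and rounding adds at most $\varepsilon$. ∎

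#### 4.3.2 Proof of Theorem 4

Put $r=\mathcal E/\lambda$ and $r_w=\max\{\|w-w^*\|,r\}$. For unit $u$ and $\|w-w^*\|\le D$, write
$$\langle u,\nabla\ell(w,z)\rangle=\langle u,X\rangle+q_{w,u}(z).$$
Then $|q_{w,u}|\le Lr_w$, so $\omega(q_{w,u})\le3Lr_wb/\sqrt n$.

The functions $q_{w,u}/(Lr_w)$ are bounded by one. They are $(2/r)$-Lipschitz in $w$ and 1-Lipschitz in $u$. They therefore have a sup-norm $N^{-1/2}$-net of size at most $(C\sqrt N D/r)^{2d}$. Hoeffding's maximal inequality gives
$$\mathbb E\sup_{w,u}\frac{|(P_N-P)q_{w,u}|}{Lr_w}\le C\rho .$$
Since $\omega$ is a seminorm, $C(\Omega+\mathbb E\|P_NX\|+L\rho r_w)$ is an envelope for all these directional gradients. By Lemma 1, $C(\omega(X_k)+L\rho r_w)$ is an envelope for coordinate $k$.

Apply Lemma 3, with a union bound over coordinates for Option II. With probability at least $1-\zeta$, for all $w$ in the ball and all attacks,
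$$\|g(w)-\nabla R_P(w)\|\le\tfrac17\|\nabla R_P(w)\|+C\mathcal E+CL'\rho r_w .$$
Strong convexity gives $\lambda\|w-w^*\|\le\|\nabla R_P(w)\|$. By (9), the right side is therefore at most $\frac27\|\nabla R_P(w)\|+C_2\mathcal E$, for a constant $C_2$.

As long as $w_t$ lies in the ball, smoothness gives
$$\begin{aligned}\Gamma_{t+1}&\le\Gamma_t-\frac{\|\nabla R_P(w_t)\|^2}{2L}+\frac{\|g(w_t)-\nabla R_P(w_t)\|^2}{2L}\\&\le\Gamma_t-\frac{\|\nabla R_P(w_t)\|^2}{4L}+\frac{C_2^2\mathcal E^2}L\\&\le\Big(1-\frac\lambda{2L}\Big)\Gamma_t+\frac{C_2^2\mathcal E^2}L .\end{aligned}$$
By induction, $\Gamma_t\le\Gamma_0+2C_2^2\mathcal E^2/\lambda$. Strong convexity and the choice of $D$ then keep every iterate in the ball. Iterating the recursion proves the theorem. ∎

#### 4.3.3 Proof of Theorem 5

Apply Theorem 2 to $f=\langle u,X\rangle$, where $u$ attains $\Omega$. Then $\|\nabla R_Q(w^*)-\nabla R_P(w^*)\|\ge\Omega/16$.

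Since $P|dQ/dP-1|\le b/\sqrt n$, the map $\nabla R_Q-\nabla R_P$ is Lipschitz with constant $Lb/\sqrt n\le\lambda$. So, for every $w$,
$$\|\nabla R_Q(w)\|+\|\nabla R_P(w)\|\ge\frac\Omega{16}-\lambda\|w-w^*\|\ge\frac\Omega{16}-\|\nabla R_P(w)\| .$$
One of the two gradients therefore has norm at least $\Omega/48$.

An $L$-smooth function exceeds its infimum by at least its squared gradient norm divided by $2L$. Hence no $w$ has excess risk below $\Omega^2/(4608L)$ under both laws. A protocol violating the theorem would distinguish $P$ from $Q$, which contradicts Theorem 2. ∎

## 5 Conclusions

The accuracy with which a mean can be estimated from Byzantine devices is given, for each distribution, by the functional (1). The circular mean estimator attains it without knowledge of the distribution and extends to function classes, norms and gradient descent. Formula (1) also identifies when heavy-tailed data permit the Gaussian rate.

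Two questions remain. The first is whether a constant number of vectors per device can retain the dimension-free guarantee for every $\alpha$. The second is whether the factor $L/\lambda$ between Theorems 4 and 5 can be removed by a formula adapted to the curvature of the risk.
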